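# The spectrum of the Hessian of Kantorovich's functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be a density bounded above and below on a convex body of $\mathbb R^d$, and let $\psi$ be the dual potential of the optimal transport from $\rho$ to a measure $\mu$. We determine every eigenvalue $\lambda_k$ of the Hessian of Kantorovich's functional at $\psi$, up to factors independent of $k$ and $\mu$: the number $1/\lambda_k$ is comparable to the largest mean depth of $k+1$ disjoint caps cut from the graph of $\psi$. No regularity or doubling property of $\mu$ is assumed. In particular, $\lambda_k\gtrsim k^{2/d}$ uniformly over all targets in a compact set. When the source domain is a ball, we also show that $\lambda_1>0$ exactly when the Brenier potential has bounded mean oscillation.

## 1. Introduction

Let $\mathcal X\subset\mathbb R^d$ be a convex body with interior $\Omega$. Let $\rho$ be a probability density on $\mathcal X$ with $0<m_\rho\le\rho\le M_\rho$, and put $\kappa=M_\rho/m_\rho$. For $\mu\in\mathcal P_2(\mathbb R^d)$, let $\phi=\phi_\mu$ be the Brenier potential, so that $(\nabla\phi)_\#\rho=\mu$, and let $\psi=\psi_\mu$ be its convex conjugate. Among functions $u$ on $\mathcal Y=\operatorname{spt}\mu$, the potential $\psi$ minimizes $\mathcal K(u)+\int u\,d\mu$, where
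$$\mathcal K(u)=\int u^*\,d\rho,\qquad u^*(x)=\sup_{y\in\mathcal Y}\ \langle x,y\rangle-u(y).$$
Delalande and Mérigot [DM] derived the stability of optimal transport from the strong convexity of *Kantorovich's functional* $\mathcal K$, which they proved for bounded Brenier potentials. We ask how convex $\mathcal K$ actually is at a given target, and in how many directions it is nearly flat.

**Definition 1.1** (Hessian and eigenvalues). For a bounded Lipschitz function $v$ on $\mathcal Y$ and an integer $k\geq0$, set
$$\mathcal H(v)=\limsup_{\varepsilon\to0}\frac{\mathcal K(\psi+\varepsilon v)-2\mathcal K(\psi)+\mathcal K(\psi-\varepsilon v)}{\varepsilon^2},\qquad
\lambda_k=\inf_V\sup_{v\in V\setminus\{0\}}\frac{\mathcal H(v)}{\int v^2d\mu}.$$
Here $V$ ranges over the $(k+1)$-dimensional spaces of such functions, and $\lambda_k=\infty$ if there is none.

The functional $\mathcal H$ is convex, even, $2$-homogeneous and unchanged by adding constants. Hence $\lambda_0=0$, and $\lambda_1$ is the best constant in $\lambda_1\operatorname{Var}_\mu(v)\le\mathcal H(v)$. The definition covers two familiar operators.

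- If $\phi\in C^2(\mathcal X)$ is strongly convex, then $\mathcal H(v)=\int\langle(\mathrm D^2\phi)^{-1}\nabla f,\nabla f\rangle d\rho$ with $f=v\circ\nabla\phi$. The $\lambda_k$ are the Neumann eigenvalues of the linearized Monge–Ampère operator.
- If $\mu=\sum_i\mu_i\delta_{y_i}$ is finitely supported and $\rho$ is continuous, then $\mathcal H(v)=\sum_{i<j}w_{ij}(v(y_i)-v(y_j))^2$. The weight $w_{ij}$ is the integral of $\rho$ over the facet between the two Laguerre cells, divided by $|y_i-y_j|$. The $\lambda_k$ are the eigenvalues of this graph Laplacian relative to the masses $\mu_i$.

### Existing results

Theorem 2.1 and Proposition 3.1 of [DM] give the following.

**Theorem** (Delalande, Mérigot). *For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ with bounded Brenier potentials, the inequality*
$$\operatorname{Var}_\rho(\phi_\nu-\phi_\mu)\le A\int(\psi_\mu-\psi_\nu)\,d(\nu-\mu)\tag{1.1}$$
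*holds with $A=C_d\kappa^2(\operatorname{osc}\phi_\mu+\operatorname{osc}\phi_\nu)$.*

The infinitesimal form is $1/\lambda_1\lesssim\operatorname{osc}\phi$, and a moment of order $p>d$ bounds the oscillation. For compactly supported targets, Letrouit and Mérigot [LMe] extended (1.1) to John domains by gluing local estimates. For discrete targets, Kitagawa, Mérigot and Thibert [KMT] had earlier obtained a spectral gap from Cheeger's inequality, with a constant that degenerates with the smallest mass.

Recent work shows that $\mu\mapsto\phi_\mu$ is Lipschitz for $\mathrm W_2$ when $\rho$ is uniform or log-concave on $\mathcal X$ [O, LMa]. The coercivity estimate of [LMa] measures perturbations of $\mu$ in $\dot H^{-1}(\mu)$, and its constant is the same for all targets. It does not determine $\lambda_1$, which can vanish.

The analysis of the linearized Monge–Ampère operator through sections, begun by Caffarelli and Gutiérrez [CG], assumes doubling-type conditions on the Monge–Ampère measure. Without such assumptions, the only two-sided geometric criteria we know are one-dimensional, such as Muckenhoupt's [Mu].

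### Contributions

**Definition 1.2** (Caps). A *cap* is a nonempty set $C=\{y\in\mathbb R^d:\psi(y)<\ell(y)\}$, where $\ell$ is affine and $\nabla\ell\in\Omega$. It contains $\nabla\phi(z)$ for almost every $z$ near $\nabla\ell$, so $\mu(C)>0$. Its *depth* is
$$\frac1{\mu(C)}\int_C(\ell-\psi)\,d\mu .$$
Let $h_k$ be the supremum of the numbers $h$ for which there are $k+1$ pairwise disjoint caps of depth at least $h$. If there are no $k+1$ disjoint caps, set $h_k=0$.

**Theorem** (Theorems 2.1 and 3.1, Corollary 2.2). *For every $\mu\in\mathcal P_2(\mathbb R^d)$ and every $k\ge1$,*
$$\frac{h_k}{2d\kappa}\ \le\ \frac1{\lambda_k}\ \le\ C_d\,\kappa^2\,h_k .$$
*If $\mathcal Y$ is compact, then*
$$\lambda_k\ge\frac{c_d\,k^{2/d}}{\kappa^2\operatorname{diam}\mathcal X\operatorname{diam}\mathcal Y}.$$
*If $\mathcal X$ is a ball, then $1/\lambda_1$ is comparable to $\inf_{a\text{ affine}}\|\phi-a\|_{\mathrm{BMO}(\Omega)}$, with constants depending only on $d$ and $\kappa$.*

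**Remark 1.1** (Related principles). Counting eigenvalues by disjoint boxes is the principle of Fefferman and Phong for Schrödinger operators [F]. On general graphs, the higher-order Cheeger inequalities [LOT] lose a square and a factor depending on $k$. For Laguerre diagrams the estimate above has neither loss, and it only involves sets cut out by hyperplanes.

**Remark 1.2** (Constants). Subscripts indicate what a constant depends on. In particular, $C_d$ does not depend on the shape of $\mathcal X$. Our value for it is very large and has not been optimized.

In §2 we bound the eigenvalues from above by testing on caps, and from below by gluing local Poincaré inequalities. In §3 we study $\lambda_1$ and extend (1.1) to the critical moment $p=d$. The gluing inequality is the main step. It is a statement about an arbitrary convex function, and is proved in §4.

## 2. Eigenvalues and depths of caps

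**Theorem 2.1** (Two-sided estimate). *For every $\mu\in\mathcal P_2(\mathbb R^d)$ and $k\ge1$, one has $h_k/(2d\kappa)\le1/\lambda_k\le C_d\kappa^2h_k$ in $[0,\infty]$.*

Before the proof, we deduce the growth of the eigenvalues.

**Corollary 2.2** (Uniform Weyl bound). *If $\mathcal Y$ is compact, then $1/\lambda_k\le C_d\kappa^2\operatorname{diam}\mathcal X\operatorname{diam}\mathcal Y\;k^{-2/d}$.*

*Proof.* Take $k+1$ disjoint caps $\{\psi<\ell_i\}$ of depth at least $h>0$. Put $x_i=\nabla\ell_i$ and choose $y_i\in\mathcal Y$ with $\ell_i(y_i)\ge\psi(y_i)+h$. For $j\ne i$ we have $\ell_j(y_i)\le\psi(y_i)$, hence $\langle x_i-x_j,y_i-y_j\rangle\ge2h$.

The points $x_i/\operatorname{diam}\mathcal X+y_i/\operatorname{diam}\mathcal Y$ therefore have mutual distances in $[r,2]$, where $r^2=8h/(\operatorname{diam}\mathcal X\operatorname{diam}\mathcal Y)$. Comparing volumes gives $k+1\le(6/r)^d$. This bounds $h_k$, and Theorem 2.1 concludes. ∎

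The exponent $2/d$ is optimal, by Weyl's law for $\mu=\rho$.

We now fix notation. For $x,w\in\Omega$ and $y\in\mathbb R^d$, let
$$D(x,y)=\phi(x)+\psi(y)-\langle x,y\rangle\ge0,\qquad J(x,w)=\phi(x)+\phi(w)-2\phi\big(\tfrac{x+w}2\big).$$
The caps are the sets $C(x,s)=\{D(x,\cdot)<s\}$ with $s>0$. For every $y$,
$$J(x,w)=D(x,y)+D(w,y)-2D\big(\tfrac{x+w}2,y\big).\tag{2.1}$$

Given $v$, put
$$f=v\circ\nabla\phi,\qquad\phi_\varepsilon=(\psi+\varepsilon v)^*,\qquad\Gamma_\varepsilon=\varepsilon^{-2}(\phi_\varepsilon-2\phi+\phi_{-\varepsilon}).$$
The function $(\varepsilon,x)\mapsto\phi_\varepsilon(x)$ is convex. Hence $\Gamma_\varepsilon\ge0$, and $\mathcal H(v)=\limsup\int\Gamma_\varepsilon\,d\rho$. Moreover,
$$|\phi_\varepsilon-\phi|\le|\varepsilon|\,\|v\|_\infty,\qquad(\phi_\varepsilon-\phi)/\varepsilon\to-f\quad\text{a.e.}\tag{2.2}$$
Indeed, $\phi_\varepsilon(x)-\phi(x)=\sup_{\mathcal Y}(-D(x,\cdot)-\varepsilon v)$. For almost every $x$, the continuous coercive function $D(x,\cdot)$ vanishes only at $\nabla\phi(x)\in\mathcal Y$.

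We write $f_B$ for the Lebesgue average of $f$ on $B$, and $\omega_f(B)=\int_B(f-f_B)^2dx$.

The proof of Theorem 2.1 rests on three propositions.

**Proposition 2.3** (Energy of a cap). *If $\{\psi<\ell\}$ is a cap and $v=(\ell-\psi)_+$, then $\mathcal H(v)\le d\kappa\int v\,d\mu$.*

The second is the Brascamp–Lieb argument of [DM], applied on a convex subset.

**Proposition 2.4** (Local Poincaré inequality). *Let $B\subset\Omega$ be open and convex, and suppose that $D(\cdot,y)\le t$ on $B$ for some $y$ and some $t>0$. Then, for every $v$,*
$$\omega_f(B)\le e\,t\,\liminf_{\varepsilon\to0}\int_B\Gamma_\varepsilon\,dx .$$

The hypothesis holds in particular if $\operatorname{osc}_B\phi\le t/2$ and $B$ is a cube or an affine image of one. To see this, take a subgradient $y$ at the center and use (2.1).

To state the third, fix $t>0$ and define
$$\mathsf M(x)=\{\xi:\ x\pm\xi\in\Omega,\ J(x+\xi,x-\xi)<t\}.$$
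This is the open unit ball of a norm $\|\cdot\|_x$. Since $J(x+\xi,x-\xi)$ is convex in $\xi$, identity (2.1) gives
$$D(x+\theta\xi,y)<\theta t+2D(x,y)\qquad(\xi\in\mathsf M(x),\ 0<\theta\le1).\tag{2.3}$$
Call a segment $[x,w]\subset\Omega$ *flat* if $J(x,w)<2t$. By (2.1), this holds whenever $C(x,t)$ meets $C(w,t)$.

Put $R=d\,2^{15d+12}$. Call $x$ an *anchor* if $\|w-x\|_x<R$ for every flat segment $[x,w]$.

**Proposition 2.5** (Gluing). *Suppose that no $k+1$ anchors $x$ have pairwise disjoint caps $C(x,t)$. Then there are countably many open convex sets $B_i\subset\Omega$, and a set $I$ of at most $k$ indices, such that:*

1. *each point lies in at most $C_d$ of the sets $B_i$;*
2. *for each $i$ there is $y_i$ with $D(\cdot,y_i)\le t$ on $B_i$;*
3. *every bounded measurable $f$ with $f_{B_i}=0$ for all $i\in I$ satisfies $\int_\Omega f^2dx\le C_d\sum_i\omega_f(B_i)$.*

*Proof of Theorem 2.1.* *Upper bound on $\lambda_k$.* For any $u,u'$ one has $(u\wedge u')^*=u^*\vee u'^*$ and $(u\vee u')^*\le u^*\wedge u'^*$. Thus
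$$\mathcal K(u\vee u')+\mathcal K(u\wedge u')\le\mathcal K(u)+\mathcal K(u').$$
It follows that $\mathcal H(v+v')\le\mathcal H(v)+\mathcal H(v')$ when $v,v'\ge0$ and $vv'=0$. By convexity and homogeneity, we always have $\mathcal H(v-v')\le2\mathcal H(v)+2\mathcal H(v')$.

Take $k+1$ disjoint caps of depth at least $h$, and let $v_i=(\ell_i-\psi)_+$. Cauchy–Schwarz gives $\int v_i^2d\mu\ge h\int v_i\,d\mu$. Separating the positive and negative coefficients of $v=\sum a_iv_i$ and using Proposition 2.3, we get
$$\mathcal H(v)\le2\sum_ia_i^2\mathcal H(v_i)\le\frac{2d\kappa}h\int v^2d\mu .$$
Hence $\lambda_k\le2d\kappa/h$.

*Lower bound on $\lambda_k$.* We first show that the cap of an anchor $x$ is deep. If $\nabla\phi(z)\in C(x,t)$, then $[x,z]$ is flat, so $z\in x+R\,\mathsf M(x)$.

In the other direction, let $z=x+\xi$ be a point of differentiability with $\xi\in\frac14\mathsf M(x)$, and let $y\in\partial\phi(x)$. By (2.1) and (2.3),
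$$D(x,\nabla\phi(z))\le J(x,x+2\xi)\le D(x+2\xi,y)<t/2 .$$
The depth of $C(x,t)$ is therefore at least
$$\frac t2\,\frac{\mu(C(x,t/2))}{\mu(C(x,t))}\ge\frac t{2\kappa(4R)^d}.$$

Thus Proposition 2.5 applies whenever $t>2\kappa(4R)^dh_k$. Every space of dimension $k+1$ contains some $v\ne0$ with $f_{B_i}=0$ for all $i\in I$. For this $v$, Proposition 2.4 and Fatou's lemma give
$$\int v^2d\mu\le C_dM_\rho\sum_i\omega_f(B_i)\le C_dM_\rho\,t\,\liminf_{\varepsilon\to0}\int_\Omega\Gamma_\varepsilon\,dx\le C_d\kappa\,t\,\mathcal H(v).$$
So $1/\lambda_k\le C_d\kappa t$, and we let $t$ decrease to $2\kappa(4R)^dh_k$. ∎

*Proof of Proposition 2.3.* Translate $\mathcal X$ and add a constant to $\phi$ so that $\ell=0$ and $0\in\Omega$. Extend $f$ by zero outside $\Omega$. For $x\in\Omega$, consider the convex function
$$p(r)=r\phi(x/r)=\sup_{y\in\mathbb R^d}\ \langle x,y\rangle-r\psi(y)$$
on the interval of those $r>0$ with $x/r\in\Omega$. For almost every $(x,r)$ we have $p'(r)=-\psi(\nabla\phi(x/r))$, so $p'(r)_+=f(x/r)$.

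Let $0<\varepsilon<1$. Since $\psi-\varepsilon v=\min(\psi,(1+\varepsilon)\psi)$,
$$\phi_{-\varepsilon}(x)\le\max(p(1),p(1+\varepsilon))\le\phi(x)+\int_1^{1+\varepsilon}f(x/r)\,dr .$$
Also $\psi+\varepsilon v\ge r\psi$ for all $r\in[1-\varepsilon,1]$. Minimizing $p$ over the admissible $r$ in this range, and using that $p'$ is nondecreasing, we get
$$\phi_\varepsilon(x)\le\phi(x)-\int_{1-\varepsilon}^1f(x/r)\,dr .$$
Now $\int_\Omega f(x/r)\,dx\le r^d\int f\,dx$, with equality for $r\le1$. Therefore
$$\int_\Omega\Gamma_\varepsilon\,dx\le\frac1{\varepsilon^2}\Big(\int_1^{1+\varepsilon}r^d\,dr-\int_{1-\varepsilon}^1r^d\,dr\Big)\int f\,dx\ \longrightarrow\ d\int f\,dx .$$
Since $\Gamma_\varepsilon$ and $f$ are nonnegative, the bounds on $\rho$ conclude the proof. ∎

*Proof of Proposition 2.4.* We differentiate Prékopa's theorem, in the manner of Bobkov and Ledoux [BL]. Let $\gamma$ be the probability measure on $B$ with density proportional to $e^{-D(\cdot,y)/t}$. By joint convexity of $\phi_\varepsilon(x)$ and Prékopa's theorem, the function
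$$L(\varepsilon)=\log\int e^{-(\phi_\varepsilon-\phi)/t}d\gamma$$
is concave, and $L(0)=0$. By (2.2),
$$L(\varepsilon)=-\frac1t\int(\phi_\varepsilon-\phi)\,d\gamma+\frac{\varepsilon^2}{2t^2}\operatorname{Var}_\gamma(f)+o(\varepsilon^2).$$
The inequality $L(\varepsilon)+L(-\varepsilon)\le0$ yields $\operatorname{Var}_\gamma(f)\le t\liminf\int\Gamma_\varepsilon\,d\gamma$. It remains to use $e^{-1}\le e^{-D(\cdot,y)/t}\le1$ on $B$. ∎

## 3. Strong convexity and bounded mean oscillation

Let $\delta(x)=\operatorname{dist}(x,\partial\mathcal X)$, and set
$$[\phi]=\operatorname*{ess\,sup}_\Omega\ \delta\,|\nabla\phi|,\qquad[\phi]_*=\inf_{a\text{ affine}}[\phi-a].$$
Let $\|\phi\|_{\mathrm{BMO}(\Omega)}$ be the supremum of $|B|^{-1}\int_B|\phi-\phi_B|$ over balls $B\subset\Omega$. For convex $\phi$, it is comparable to $[\phi]$ with dimensional constants. One inequality is the interior gradient estimate for convex functions, and the other follows by integrating along radii. Subtracting an affine function from $\phi$ translates $\mu$ and leaves the $\lambda_k$ unchanged.

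**Theorem 3.1** (BMO criterion).

1. *For every $\mathcal X$, one has $1/\lambda_1\le C_{\mathcal X}\kappa[\phi]_*$, and (1.1) holds with $A=C_{\mathcal X}\kappa([\phi_\mu]+[\phi_\nu])$.*
2. *If $\mathcal X$ is a ball, then $[\phi]_*\le C_{d,\kappa}/\lambda_1$.*

Part 1 is a short combination of the methods of [DM] and [LMe]. The new content is the converse.

**Corollary 3.2** (Critical moment). *Let $\|\mu\|_{d,\infty}=\sup_{s>0}s\,\mu(|y|\ge s)^{1/d}$. Then $1/\lambda_1\le C_{\mathcal X,\rho}\|\mu\|_{d,\infty}$, and*
$$\operatorname{Var}_\rho(\phi_\nu-\phi_\mu)\le C_{\mathcal X,\rho}\big(\|\mu\|_{d,\infty}+\|\nu\|_{d,\infty}\big)\,\mathrm W_1(\mu,\nu).$$

*Proof.* Let $y=\nabla\phi(x)$. By monotonicity, $|\nabla\phi(z)|\ge|y|/2$ whenever $\langle z-x,y\rangle\ge\frac12|z-x||y|$. Taking $z\in B(x,\delta(x))$ gives
$$\mu\big(|\cdot|\ge\tfrac12|\nabla\phi(x)|\big)\ge c_d\,m_\rho\,\delta(x)^d.\tag{3.1}$$
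Hence $[\phi]\le C_{d,\rho}\|\mu\|_{d,\infty}$. Apply Theorem 3.1, and use that $\psi_\mu-\psi_\nu$ is $\operatorname{diam}\mathcal X$-Lipschitz. ∎

**Remark 3.1** (Optimality of the moment). Let $\rho$ be uniform on $[0,1]^d$ and let $\phi=s(\eta-\sum x_i)_+$, with $\eta\le1/2$. The target has two atoms, the smaller of mass $m=\eta^d/d!$, and $1/\lambda_1=s\eta(1-m)/d$. This is comparable to $\|\mu\|_{d,\infty}$. Taking $s=m^{-1/p}$ shows that no moment of order $p<d$ controls $1/\lambda_1$.

We will use the following identity, in which $D_\mu$ and $D_\nu$ are the functions $D$ of the two targets:
$$(\psi_\mu-\psi_\nu)(\nabla\phi_\nu)-(\psi_\mu-\psi_\nu)(\nabla\phi_\mu)=D_\mu(\cdot,\nabla\phi_\nu)+D_\nu(\cdot,\nabla\phi_\mu)\ge0.\tag{3.2}$$
Its integral against $\rho$ is the integral in (1.1).

**Remark 3.2** (Necessity for the nonlinear inequality). Suppose that (1.1) holds with a constant $A$ for a fixed $\mu$ and all $\nu$ with $\phi_\nu-\phi_\mu$ uniformly small. Then $h_1\le2d\kappa A$. On a ball, (1.1) therefore forces $\phi_\mu\in\mathrm{BMO}$.

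To see this, let $v=(\ell-\psi)_+$ come from a cap of mass at most $1/2$. For $0<\varepsilon<1$, the convex function $\psi+\varepsilon v=\max(\psi,(1-\varepsilon)\psi+\varepsilon\ell)$ is the dual potential of a measure $\nu$ that equals $\mu$ outside a compact set. On the cap, subgradients are contracted by the factor $1-\varepsilon$, so
$$\int v(\nabla\phi_\nu)\,dx=(1-\varepsilon)^d\int v(\nabla\phi_\mu)\,dx.$$
By the sign in (3.2), the integral in (1.1) is at most $d\kappa\varepsilon^2\int v\,d\mu$. Formula (2.2) also holds with $\mathbb R^d$ in place of $\mathcal Y$, so letting $\varepsilon\to0$ gives
$$\tfrac12\int v^2d\mu\le\operatorname{Var}_\mu(v)\le Ad\kappa\int v\,d\mu.$$
The cap thus has depth at most $2d\kappa A$. Of two disjoint caps, one has mass at most $1/2$.

For part 1 we quote the chaining inequality for John domains, due to Bojarski [B] and used for optimal transport in [LMe].

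**Lemma 3.3** (Chaining). *There is a countable family of open cubes $Q\subset\Omega$, with overlap at most $C_{\mathcal X}$ and $\operatorname{diam}Q\le C_{\mathcal X}\operatorname{dist}(Q,\partial\mathcal X)$, such that $\omega_f(\Omega)\le C_{\mathcal X}\sum_Q\omega_f(Q)$ for all $f\in L^2(\Omega)$.*

*Proof of Theorem 3.1, part 1.* On each cube, $\operatorname{osc}_Q\phi\le C_{\mathcal X}[\phi]$. Proposition 2.4 and Lemma 3.3 give the bound on $1/\lambda_1$.

For (1.1), apply the theorem of Delalande and Mérigot to the uniform measure on $\overline Q$ and the restrictions of $\phi_\mu,\phi_\nu$. Restricting a function decreases its conjugate, and hence decreases $D$. So (3.2) gives
$$\omega_{\phi_\nu-\phi_\mu}(Q)\le C_{\mathcal X}([\phi_\mu]+[\phi_\nu])\int_Q\big(D_\mu(x,\nabla\phi_\nu)+D_\nu(x,\nabla\phi_\mu)\big)dx .$$
Sum over $Q$ and use Lemma 3.3. ∎

The converse uses the curvature of the boundary through the next lemma.

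**Lemma 3.4** (Geometry of the ball). *Let $\Omega$ be the open unit ball and $q(x)=1-|x|^2$. Put $K=2^{11}$ and*
$$\mathsf N(x)=\{\xi:x\pm\xi\in\Omega\}=\{\xi:|\xi|^2+2|\langle x,\xi\rangle|<q(x)\}.$$

1. *If $p\in x+\frac12\mathsf N(x)$, then $q(p)\ge q(x)/2$ and $\mathsf N(p)\supset\frac12\mathsf N(x)$.*
2. *If $w\in\Omega\setminus(x+K\mathsf N(x))$ and $z=\frac{x+w}2$, then $q(z)\ge256\,q(x)$ and $\mathsf N(z)\supset4\mathsf N(x)$.*

*Proof.* Part 1 follows from the concavity of $q$ and the convexity of $\mathsf N(x)$.

For part 2, let $u=z-x$. The identities
$$q(z)=\tfrac12(q(x)+q(w))+|u|^2,\qquad2\langle x,u\rangle=q(x)-q(z)-|u|^2$$
give $|u|^2\le q(z)$ and $|u|^2+2|\langle x,u\rangle|\le3q(z)$. Since $2u/K\notin\mathsf N(x)$, we obtain $q(x)\le6q(z)/K\le q(z)/256$. For $\xi\in\mathsf N(x)$, it follows that
$$|4\xi|^2+2|\langle z,4\xi\rangle|\le16q(x)+8\sqrt{q(x)q(z)}<q(z).\qquad∎$$

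*Proof of Theorem 3.1, part 2.* We may assume that $\mathcal X$ is the unit ball, that $\phi\ge\phi(0)=0$, and that $\lambda_1>0$. Fix $\tau>2d\kappa/\lambda_1$.

*Growth of caps.* If $v=(\ell-\psi)_+$ comes from a cap of mass at most $1/2$, Proposition 2.3 gives $\int v^2d\mu\le2\operatorname{Var}_\mu(v)\le\tau\int v\,d\mu$. Such a cap has depth at most $\tau$. Consequently,
$$\mu(C(x,s+2\tau))\ge2\mu(C(x,s))\quad\text{whenever }\mu(C(x,s+2\tau))\le\tfrac12 .\tag{3.3}$$

For $0<\eta\le1$, let
$$G(\eta)=\sup\{\langle y,\xi\rangle:\ q(x)\ge\eta,\ y\in\partial\phi(x),\ \xi\in\mathsf N(x)\}.$$
Since $\mu$ has a second moment, (3.1) gives $G(\eta)=O(\eta^{-d/2})$. Fix $\eta$ and put $\theta=\tau/(3G(\eta/4)+2\tau)$.

Let $q(x')\ge\eta/2$ and $y'\in\partial\phi(x')$. For almost every $p\in x'+\theta\mathsf N(x')$, Lemma 3.4(1) gives
$$D(x',\nabla\phi(p))\le\langle\nabla\phi(p)-y',p-x'\rangle\le3\theta\,G(\eta/4)<\tau .$$
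Hence $\mu(C(x',\tau))\ge m_\rho\theta^d|\mathsf N(x')|$. Let $n$ be the least integer with $2^n>\kappa(K/\theta)^d$, and put $s=(2n+1)\tau$. By (3.3),
$$\mu(C(x',s))>\min\big(\tfrac12,\ M_\rho|K\mathsf N(x')|\big)\qquad\text{whenever }q(x')\ge\eta/2.\tag{3.4}$$

*A recursion for $G$.* Let $q(x)\ge\eta$, $y\in\partial\phi(x)$ and $\xi\in\mathsf N(x)$. Put $x'=x+\xi/2$. Then $q(x')\geq\eta/2$ and $\langle y,\xi\rangle\le2(\phi(x')-\phi(x))$.

Suppose first that $M_\rho|K\mathsf N(x')|\ge1/2$. By (3.4), the caps $C(x',s)$ and $C(-x',s)$ both have mass greater than $1/2$, so they meet. By (2.1),
$$\phi(x')-\phi(x)\le\phi(x')\le J(x',-x')<2s.$$

Otherwise, (3.4) provides $w\in\Omega\setminus(x'+K\mathsf N(x'))$ with $\nabla\phi(w)\in C(x',s)$. Let $z$ be the midpoint of $[x',w]$ and let $y_z\in\partial\phi(z)$. By (2.1), $D(x',y_z)\le J(x',w)<s$. By Lemma 3.4, $q(z)\ge\eta$ and $2\xi\in\mathsf N(z)$. Hence
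$$\phi(x')-\phi(x)\le D(x',y_z)+\langle y_z,\xi/2\rangle\le s+G(\eta)/4 .$$

In both cases $\langle y,\xi\rangle\le4s+G(\eta)/2$. Taking the supremum,
$$G(\eta)\le8s\le C_{d,\kappa}\,\tau\log\big(2+G(\eta/4)/\tau\big)\le C'_{d,\kappa}\tau+4^{-d}G(\eta/4).$$
Iterating and using $G(\eta)=O(\eta^{-d/2})$ gives $G\le2C'_{d,\kappa}\tau$. Since $\mathsf N(x)\supset B(0,\delta(x))$, we have $[\phi]\le\sup G$. ∎

**Remark 3.3** (The converse fails on a square). Let $\rho$ be uniform on $[0,1]^2$. For small $\eta>0$, set
$$\phi(x)=a\log\Big(1+\frac a{x_1+\eta}\Big),\qquad a=(1-x_2/\eta)_+ .$$
This function is convex, because $a\log(1+a/b)$ is jointly convex and nondecreasing in $a\ge0$. Comparing its gradients at $(\eta,\eta/2)$ and $(\eta,2\eta)$ gives $[\phi]_*\ge\frac14\log\frac1{4\eta}$.

On the strip $S=[0,1]\times[0,2\eta]$, the gradient of $\phi$ in the coordinates $(x_1,x_2/\eta)$ has norm at most $3/x_1$. Lemma 3.3 in these coordinates and Proposition 2.4 give $\omega_f(S)\le C\mathcal H(v)$, with $C$ independent of $\eta$. Finally, $f=v(0)$ on the upper half of $S$ and outside $S$, so $\operatorname{Var}_\mu(v)\le2\omega_f(S)$.

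Thus $\lambda_1$ stays bounded below while $[\phi]_*\to\infty$. On general domains, the BMO norm cannot replace $h_1$.

## 4. A gluing inequality for convex functions

We prove Proposition 2.5. The sets $\mathsf M(x)$ are a version of Macbeath regions for the graph of $\phi$. Part 2 of the next lemma and the covering built from it follow the classical arguments for these regions [ELR].

**Lemma 4.1.**

1. *Let $E$ be symmetric and convex, with $p+E\subset\Omega$. If $D(\cdot,y)<At$ on $p+E$ for some $y$ and some $A\ge1/2$, then $E\subset2A\,\mathsf M(p)$.*
2. *If $p\in x+\frac1{16}\mathsf M(x)$, then $\frac14\mathsf M(x)\subset\mathsf M(p)\subset4\mathsf M(x)$.*
3. *If $[x,w]$ is flat with midpoint $z$, then $w-x\in4\mathsf M(z)$, and $\mathsf M(x)\subset20\,\mathsf M(p)$ for all $p\in[x,z]$.*

*Proof.* (1) By (2.1), $J(p+\xi,p-\xi)<2At$ for $\xi\in E$. The left side is convex in $\xi$ and vanishes at $0$.

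(2) Let $y\in\partial\phi(x)$. If $p\in x+\frac14\mathsf M(x)$, then $D(\cdot,y)<t/2$ on $p+\frac14\mathsf M(x)$ by (2.3). Part 1 gives $\frac14\mathsf M(x)\subset\mathsf M(p)$. If $p\in x+\frac1{16}\mathsf M(x)$, it follows that $x\in p+\frac14\mathsf M(p)$, and we can exchange the two points.

(3) The first claim follows from $J(x,w)<2t$ by convexity. For the second, let $y\in\partial\phi(z)$, so that $D(x,y)+D(w,y)<2t$. By (2.3), $D(\cdot,y)<5t$ on the convex hull of $x+\mathsf M(x)$ and $w$. This hull contains $p+\frac12\mathsf M(x)$, so part 1 applies. ∎

The idea of the proof is to send each region that is not centered at an anchor to a nearby one, by following a long flat segment. The regions sent to a given one all lie in a thin boundary layer of a convex set, so their total volume is small.

*Proof of Proposition 2.5.*

*The covering.* Let $\theta=2^{-11}$. Choose a maximal family of points $x_i\in\Omega$ such that the open sets $b_i=x_i+\theta\mathsf M_i$ are pairwise disjoint, where $\mathsf M_i=\mathsf M(x_i)$. The family is countable and $\sum_i|\mathsf M_i|<\infty$.

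Set $B_i=x_i+\frac1{16}\mathsf M_i$, and let $rB_i$ be its dilate by $r$ about $x_i$. Property 2 holds with $y_i\in\partial\phi(x_i)$, by (2.3).

For $x\in\Omega$, the set $x+\theta\mathsf M(x)$ meets some $b_i$. Lemma 4.1(2), applied at a common point, gives $\mathsf M(x)\subset16\mathsf M_i$. Hence $x\in x_i+17\theta\mathsf M_i$, and the sets $\frac14B_i$ cover $\Omega$.

If $B_i$ meets $B_j$, the same lemma gives $\frac1{16}\mathsf M_i\subset\mathsf M_j\subset16\mathsf M_i$, so $b_j\subset x_i+2\mathsf M_i$. Comparing volumes, each $B_i$ meets at most $C_d$ others. This proves property 1.

Join $i$ and $j$ by an edge if $\frac12B_i$ and $\frac12B_j$ share a point $p$. In that case $B_i\cap B_j\supset p+\frac1{128}\mathsf M(p)$, a set of volume comparable to $|\mathsf M_i|$. Writing $f_i=f_{B_i}$, we obtain for every edge
$$|\mathsf M_i|(f_i-f_j)^2\le C_d\big(\omega_f(B_i)+\omega_f(B_j)\big).\tag{4.1}$$

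*Short paths.* Let $[x,w]$ be flat with midpoint $z$ and $\|w-x\|_x\le R$. Suppose that $x\in\frac14B_i$ and $z\in\frac14B_j$. We claim that $i$ and $j$ are at graph distance at most $N=2560R+1$.

Divide $[x,z]$ into $N$ equal parts by points $p_0,\dots,p_N$. Choose indices $i_n$ with $p_n\in\frac14B_{i_n}$, $i_0=i$ and $i_N=j$. By Lemma 4.1(3),
$$\|p_{n+1}-p_n\|_{p_n}\le10R/N<2^{-8}.$$
By Lemma 4.1(2), this implies $p_{n+1}\in\frac12B_{i_n}$, which proves the claim.

*A map on indices.* Let $I$ be a maximal set of indices $i$ such that the $x_i$ are anchors with pairwise disjoint caps $C(x_i,t)$. By hypothesis, $I$ has at most $k$ elements. Define $\pi(i)$ as follows.

- If $x_i$ is an anchor, choose $\pi(i)\in I$ such that $C(x_{\pi(i)},t)$ meets $C(x_i,t)$. The segment $[x_i,x_{\pi(i)}]$ is flat, so its length is less than $R$ in the norms of both endpoints.
- Otherwise there is a flat segment $[x_i,w_i]$ with $\|w_i-x_i\|_{x_i}\ge R$. Shortening a segment decreases $J$, so we may assume equality. Let $z_i$ be the midpoint, and choose $\pi(i)$ with $z_i\in\frac14B_{\pi(i)}$. We call $i$ a *child* of $\pi(i)$.

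In both cases, $i$ and $\pi(i)$ are joined by a path of length at most $2N$. The volumes $|\mathsf M_j|$ along such a path are comparable. Since degrees are bounded, each vertex lies on at most $C_d$ of these paths. Summing (4.1) gives
$$\sum_i|\mathsf M_i|(f_i-f_{\pi(i)})^2\le C_d\sum_i\omega_f(B_i).\tag{4.2}$$

*Children have small total volume.* We claim that for every $j$,
$$\sum_{i\text{ child of }j}|\mathsf M_i|\le\tfrac14|\mathsf M_j|.\tag{4.3}$$
Let $u=D(\cdot,y_j)$, and consider the convex set
$$W=\{x\in\Omega\cap(x_j+9\mathsf M_j):\ u(x)<7t\}.$$
It contains $x_j+\mathsf M_j$.

Let $i$ be a child of $j$. By (2.3), $u(z_i)<t/64$. By (2.1), $u(x_i)\le J(x_i,w_i)+2u(z_i)<3t$. By (2.3) again, $u<7t$ on $b_i$. Lemma 4.1 also gives
$$w_i-x_i\in16\,\mathsf M_j,\qquad\mathsf M_i\subset80\,\mathsf M_j.\tag{4.4}$$
Hence $b_i\subset x_j+(\frac1{64}+8+80\theta)\mathsf M_j$, and so $b_i\subset W$.

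Put $\sigma=896/R$ and $W'=(1-\sigma)W+\sigma x_j\subset W$. Suppose that $p\in b_i\cap W'$. Then $p+\sigma\mathsf M_j\subset W$, so Lemma 4.1(1) and (2) give
$$\sigma\mathsf M_j\subset14\,\mathsf M(p)\subset56\,\mathsf M_i .$$
By (4.4), $w_i-x_i\in(896/\sigma)\mathsf M_i=R\,\mathsf M_i$. This contradicts $\|w_i-x_i\|_{x_i}=R$.

The disjoint sets $b_i$ of the children of $j$ therefore lie in $W\setminus W'$, and
$$\theta^d\sum_{i\text{ child of }j}|\mathsf M_i|\le\big(1-(1-\sigma)^d\big)|W|\le d\sigma\,9^d|\mathsf M_j|.$$
Our choice of $R$ gives $d\sigma(9/\theta)^d\le1/4$, which proves (4.3).

*Conclusion.* Let $f$ be bounded with $f_i=0$ for $i\in I$, and set $S^2=\sum_i|\mathsf M_i|f_i^2<\infty$. We have $f_{\pi(i)}=0$ whenever $x_i$ is an anchor, so (4.3) gives $\sum_i|\mathsf M_i|f_{\pi(i)}^2\le S^2/4$. By the triangle inequality and (4.2),
$$S\le\frac S2+\Big(C_d\sum_i\omega_f(B_i)\Big)^{1/2}.$$
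Since the sets $B_i$ cover $\Omega$,
$$\int_\Omega f^2dx\le\sum_i\big(\omega_f(B_i)+|B_i|f_i^2\big)\le C_d\sum_i\omega_f(B_i).$$
This is property 3. ∎
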